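\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\um}{\upsilon_{\max}}
\newcommand{\ub}{\bar\upsilon}

\title{A Short Convergence Proof for Single-Loop Federated Actor-Critic across Heterogeneous Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated reinforcement learning lets agents in different environments train one common policy. For this task Zhu and Gong proposed \emph{Single-loop Federated Actor Critic} (SFAC) and gave a finite-time bound with a linear speedup in the number of agents. Their proof estimates Markovian bias, client drift and the motion of the critic's target separately. We give a short, self-contained proof. It compares the critic with a slightly displaced target, chosen so that the Markovian noise becomes a martingale difference and the projection causes no loss. The proof needs no mixing-time window and no derivative of the optimal critic, and the resulting bound has no logarithmic factor. It covers unequal numbers of local updates and any number of critic rounds per actor step. We also correct constants in the original statement, which is false as printed.
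\end{abstract}

\section{Introduction}

An actor-critic (AC) algorithm follows an estimate of the policy gradient \citep{sutton99} built from a value function that is learned by temporal difference (TD) updates. In a single-loop algorithm the critic takes only a few steps between policy updates and is never restarted. Its error and the actor's error must therefore be controlled together.

Federated reinforcement learning (FRL) distributes this computation over $N$ agents. In the SFAC algorithm of \citet{sfac}, each agent has its own environment, and a server aggregates both the critics and the actors. Their main theorem bounds the mean squared policy gradient over $K$ iterations. The bound has a leading term of order $1/\sqrt{NK}$, together with terms for the actor's batch size, the heterogeneity and the approximation error.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\hline
Reference & Setting & Markovian noise & Log factors\\
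\hline
\citet{stac} & one agent & mixing window & yes\\
\citet{sfac} & $N$ agents, shared policy & mixing window & yes\\
\citet{pfedac} & $N$ agents, personal policies & mixing window & yes\\
This paper & $N$ agents, shared policy & displaced target & no\\
\hline
\end{tabular}
\caption{Related analyses of single-loop AC under Markovian sampling.}
\end{table}

The hard part of that theorem is the factor $1/N$ in the critic's variance. Each agent's samples are correlated in time, their law changes with the policy, and the common policy couples the agents' trajectories. However, the agents are conditionally independent within a single communication round. We arrange the proof so that this is the only independence it uses.

This paper makes two contributions.
\begin{itemize}
\item \textbf{A short proof.} One identity for one round handles the Markovian noise, the local updates and the projection. Summing the resulting scalar recursion proves the theorem. The only RL result that we quote is the policy gradient theorem.
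\item \textbf{A corrected statement.} We obtain the inequality of \citet{sfac} with two of its error contributions removed. Some constants need corrected definitions (Remark~\ref{rem:compare}), and an example shows that the printed heterogeneity constant cannot be kept.
\end{itemize}

\section{Related Works}

\noindent\textbf{Actor-critic algorithms.}
\citet{alset} analyze AC with proportional step sizes using smoothness of the optimal critic as a function of the policy, and \citet{sfac} import that property. From these two papers we take the idea of paying for the target's motion with the squared step in the ascent inequality. Comparing summed actor and critic errors is the viewpoint of \citet{smallgain} and \citet{stac}. Our mini-batch estimate is the covariance calculation used by \citet{xu}.

\smallskip
\noindent\textbf{Stochastic approximation.}
Treating Markovian noise by the Poisson equation, and absorbing the correction into the iterate or the Lyapunov function, is classical \citep{bmp,ky}. Recent uses include \citet{kaledin}, \citet{hkm} and \citet{lxz}. \citet{hm} allow a projection and point out that the method removes logarithms. Sensitivity estimates like Lemma~\ref{lem:chain}(b) appear in \citet{chb} and \citet{nanda}. Shrinking a comparison point into a convex set, to leave room for a perturbation, comes from bandit optimization \citep{fkm}. Our contribution is to combine this device with the Poisson correction and apply the pair to SFAC.

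\smallskip
\noindent\textbf{Federated reinforcement learning.}
Linear speedup under Markovian sampling is known for federated TD learning and SARSA \citep{fedtd,fedhertd,fedsarsa,mbm}. \citet{pfedac} obtain it for a different, personalized AC algorithm, using conditional mixing and comparisons with frozen policies. For SFAC itself we know of no proof other than the original one.

\section{Preliminaries}

\subsection{MDP in Heterogeneous Environments}
The agents share finite state and action spaces and a discount factor $\gamma\in(0,1)$. Agent $i$ has transition kernel $P_i$, initial distribution $\mu_i$, and reward $r_i(O)\in[-R,R]$ for a transition $O=(s,a,s')$. Under the policy $\pi_\theta$, it has state transition matrix $P^i_\theta$, stationary distribution $D^i_\theta$ and value function $V^i_\theta$. Its discounted visitation distribution satisfies
\begin{equation}\label{eq:nu}
\nu^i_\theta=(1-\gamma)\mu_i+\gamma\,\nu^i_\theta P^i_\theta .
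\end{equation}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|f\|_\infty=\sup_x\|f(x)\|$.

\subsection{Optimal Policy for Mixture Environment}
The objective is $J=\frac1N\sum_iJ_i$, where $J_i(\theta)=(1-\gamma)\E_{s\sim\mu_i}V^i_\theta(s)$. Let $\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s)$. The policy gradient theorem \citep{sutton99} states that
\begin{equation}\label{eq:pg}
\nabla J_i(\theta)=\E_{\nu^i_\theta}\big[(r_i(O)+\gamma V^i_\theta(s'))\,\psi_\theta(s,a)\big].
\end{equation}
In such expectations the subscript is the law of $s$, while $a\sim\pi_\theta(\cdot|s)$ and $s'\sim P_i(\cdot|s,a)$.

\subsection{Actor-Critic with Function Approximation}
The critic is $V_\omega(s)=\phi(s)^\top\omega$, where $\|\phi(s)\|\le1$ and the coordinates of $\phi$ are linearly independent. Define
\begin{gather*}
\delta^i_\omega(O)=r_i(O)+\gamma V_\omega(s')-V_\omega(s),\qquad
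\hat g_i(\omega;O)=\delta^i_\omega(O)\phi(s),\\
g^i_\theta(\omega)=\E_{D^i_\theta}\,\hat g_i(\omega;O),\qquad
g_\theta=\frac1N\sum_i g^i_\theta .
\end{gather*}
These maps are affine and $2$-Lipschitz in $\omega$. Let $A^i_\theta$ and $A_\theta$ be the linear parts of $g^i_\theta$ and $g_\theta$. Stationarity and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:nd}
\langle A^i_\theta\omega,\omega\rangle\le-(1-\gamma)\E_{D^i_\theta}V_\omega(s)^2 .
\end{equation}
For irreducible chains, $g^i_\theta$ and $g_\theta$ thus have unique zeros $\omega^{i*}_\theta$ and $\omega^*_\theta$. The approximation error is
\[
\xi_{critic}=\sup_{i,\theta}\E_{\nu^i_\theta}\big|V^i_\theta(s)-V_{\omega^{i*}_\theta}(s)\big|^2 .
\]

\section{Single-Loop Federated Actor-Critic}

We recall the algorithm of \citet{sfac}, with the sampling protocol that it adopts from \citet{a3c}. Each agent runs two chains. A step of either chain draws $O=(s,a,s')$ from the current state $s$ under the current policy. The \emph{critic chain} then moves to $s'$. The \emph{actor chain} moves to $s'$ with probability $\gamma$, and otherwise to a fresh sample from $\mu_i$. By \eqref{eq:nu}, its stationary law is $\nu^i_\theta$. All steps use independent randomness. The chains start anywhere and continue across rounds and policy updates.

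Let $\cH$ be a compact convex set containing every $\omega^*_\theta$, and let $\Pi$ be the projection onto $\cH$. Fix $\theta_1$, $\omega_1\in\cH$, step sizes $\alpha,\beta>0$, and integers $T,M\ge1$. Agent $i$ makes $\upsilon_i\ge1$ local updates per round, and we put
\[
\ub=\frac1N\sum_i\upsilon_i,\qquad \hat\upsilon=\frac1N\sum_i\frac1{\upsilon_i},\qquad \um=\max_i\upsilon_i .
\]
Iteration $k=1,\dots,K$ uses the policy $\pi_{\theta_k}$ and has two parts.

\smallskip
\noindent\textbf{Inner optimizer: FedC.}
Set $\omega_{k,0}=\omega_k$. In round $t=0,\dots,T-1$, agent $i$ starts at $\omega^i_0=\omega_{k,t}$ and computes $\omega^i_{v+1}=\omega^i_v+\beta\hat g_i(\omega^i_v;O^i_v)$ along $\upsilon_i$ steps of its critic chain. The server sets
\[
\omega_{k,t+1}=\Pi(\omega_{k,t}+\beta\ub\, d),\qquad
d=\frac1N\sum_i\frac1{\upsilon_i}\sum_{v=0}^{\upsilon_i-1}\hat g_i(\omega^i_v;O^i_v).
\]
After the last round, $\omega_{k+1}=\omega_{k,T}$.

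\smallskip
\noindent\textbf{Outer optimizer: FedA.}
Each agent takes $M$ steps of its actor chain, and the server sets
\[
\theta_{k+1}=\theta_k+\alpha\hat h_k,\qquad
\hat h_k=\frac1N\sum_i\hat h^i_k,\qquad
\hat h^i_k=\frac1M\sum_{m=0}^{M-1}\delta^i_{\omega_{k+1}}(O^i_m)\psi_{\theta_k}(s^i_m,a^i_m).
\]
The output is drawn uniformly from $\theta_1,\dots,\theta_K$.

\section{Convergence Analysis for SFAC}

We use the assumptions of \citet{sfac}, with their numbering. The fourth is stated in their appendix. Their separate Lipschitz condition on $\pi_\theta$ is not needed. All constants are uniform in $\theta$ and $i$.

\begin{assumption}[Heterogeneity]\label{as:het}
There are $\chi\ge1$ and $\kappa\ge0$ such that, for all $\omega$ and all probability vectors $p$,
\[
\sum_ip_i\|g^i_\theta(\omega)\|^2\le\chi^2\Big\|\sum_ip_ig^i_\theta(\omega)\Big\|^2+\kappa^2 .
\]
\end{assumption}

\begin{assumption}[Policy]\label{as:pol}
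$\|\psi_\theta\|_\infty\le C_\psi$ and $\|\psi_\theta-\psi_{\theta'}\|_\infty\le L_\psi\|\theta-\theta'\|$.
\end{assumption}

\begin{assumption}[Ergodicity]\label{as:mix}
Each $P^i_\theta$ is irreducible, and there are $\eta>0$ and $\rho\in[0,1)$ such that $\|(P^i_\theta)^j(s,\cdot)-D^i_\theta\|_{TV}\le\eta\rho^j$ for all $s$ and $j\ge1$.
\end{assumption}

\begin{assumption}[Stability]\label{as:stab}
There is $\lambda>0$ such that $\langle g_\theta(\omega),\omega-\omega^*_\theta\rangle\le-\frac\lambda2\|\omega-\omega^*_\theta\|^2$ for all $\omega$.
\end{assumption}

Let $H=R+2\max_{\omega\in\cH}\|\omega\|$, which bounds both the diameter of $\cH$ and the TD error on $\cH$. Every nonempty convex set contains a ball of its affine hull. Fix such a closed ball in $\cH$, with center $\omega^\circ$ and radius $\sigma>0$. If $\cH$ is a ball, take $\cH$ itself. Our constants are
\begin{gather*}
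\tau=\frac{1+(\eta-1)\rho}{1-\rho},\qquad \Gamma=4\tau,\qquad
B=\um\Gamma H\Big(7+\frac{2H}\sigma\Big),\qquad
\beta_0=\frac1{\um}\min\Big\{\frac\lambda{16},\frac\sigma{\Gamma H}\Big\},\\
C_2=\frac{5\ub B^2}\lambda,\qquad C_3=\frac54\ub^2\hat\upsilon\,\Gamma^2H^2,\qquad
c=\frac{\lambda}{\sqrt2\,\chi},\qquad L_z=\frac{2\Gamma^2HC_\psi}\lambda,\\
L=\frac R{1-\gamma}\Big(L_\psi+\frac{C_\psi^2}{1-\gamma}+\Gamma C_\psi^2\Big),\qquad
\Lambda=\max\{40C_\psi^2,\,20C_\psi L_z\}.
\end{gather*}

We begin with the critic. Let $X_{k,t}$ list the states of the $N$ critic chains after $t$ rounds of iteration $k$, so that $X_{k+1,0}=X_{k,T}$.

\begin{proposition}\label{prop}
Suppose that Assumptions \ref{as:pol}--\ref{as:stab} hold and $\beta\le\beta_0$. There is a function $z(\theta,\omega,X)$, defined for $\omega\in\cH$, that is $L_z$-Lipschitz in $\theta$ and satisfies $\|z(\theta,\omega,X)-\omega^*_\theta\|\le\beta B/2$. The errors $y_{k,t}=\omega_{k,t}-z(\theta_k,\omega_{k,t},X_{k,t})$ obey
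\[
\E\|y_{k,t+1}\|^2\le\Big(1-\frac{\beta\ub\lambda}2\Big)\E\|y_{k,t}\|^2+C_2\beta^3+C_3\frac{\beta^2}N .
\]
\end{proposition}

\begin{remark}
The recursion holds from the first round, whatever the states of the chains. It can therefore be used immediately after a policy update, even when $T=1$.
\end{remark}

\begin{theorem}\label{thm}
Suppose that Assumptions \ref{as:het}--\ref{as:stab} hold, $\alpha\le1/(2L)$, and $\Lambda\alpha/(T\ub\lambda)\le\beta\le\beta_0$. Put $V_1=\sup J-J(\theta_1)+\|\omega_1-\omega^*_{\theta_1}\|^2$. Then
\begin{align*}
\frac1K\sum_{k=1}^K\E\|\nabla J(\theta_k)\|^2\le{}&\frac{2V_1}{\alpha K}
+C_\psi^2\left(\frac{40H^2(1+(\eta-1)\rho)}{M(1-\rho)}+\frac{40\kappa^2}{c^2}+5\xi_{critic}\right)\\
&+2T\Big(C_2\beta+\frac{C_3}N\Big)\frac{\beta^2}\alpha .
\end{align*}
In particular, for $\alpha=\min\{\sqrt{N/K},\,1/(2L),\,T\ub\lambda\beta_0/\Lambda\}$ and $\beta=\Lambda\alpha/(T\ub\lambda)$, the right side is
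\[
O\Big(\frac1{\sqrt{NK}}+\frac NK+\frac1M+\kappa^2+\xi_{critic}\Big).
\]
\end{theorem}

\begin{remark}\label{rem:compare}
This is Theorem 1 of \citet{sfac}. Their last term also contains contributions $C_1\beta^2$ and $C_4$ and a factor $C(\chi)C(\alpha)\ge1$, none of which we need. Their problem-dependent constants involve $\log^2(1/\beta)$, whereas ours do not depend on $\beta$. The printed statement requires three corrections.
\begin{enumerate}
\item[(i)] Their $V_1$ omits the term $\sup J$ that telescoping produces.
\item[(ii)] Their proof introduces $H$ as a radius but also uses it to bound the TD error, so we define it to do both. Their display also omits the factor $C_\psi^2$. This factor can be dropped when $C_\psi\le1$, which a rescaling of $\theta$ always achieves.
\item[(iii)] They take $c=1+\gamma$, an upper bound on $\|A^i_\theta\|$, where a lower bound on the conditioning is needed. Appendix~\ref{app:c} shows that the inequality is false with their value.
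\end{enumerate}
If Assumption~\ref{as:het} is imposed only for uniform weights, Theorem~\ref{thm} still holds, with $c$ any positive lower bound on the singular values of all the $A^i_\theta$.
\end{remark}

\subsection{Proof Sketch of SFAC}
Complete proofs are in the supplementary materials. Here we take $\cH$ to have interior points and write $b=\beta\ub$.

\smallskip
\noindent\textbf{Error of lower level.}
The Poisson equation writes the server's direction as
\[
d=g_\theta(\omega)+m+U-U^+ +O(\beta).
\]
The noise $m$ is conditionally centered with variance $O(1/N)$, and $U,U^+$ are the values of one bounded function before and after the round. A target that contains the term $-bU$ moves by exactly $b(U-U^+)$. Relative to that target, the correlated part of the noise cancels.

\smallskip
\noindent\textbf{Projection.}
The point $\omega^*_\theta-bU$ may lie outside $\cH$. We first move $\omega^*_\theta$ a distance $O(\beta)$ toward $\omega^\circ$. The target then stays in $\cH$, so projecting cannot increase the distance to it. This displacement has the same order as the client drift and joins the same remainder.

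\smallskip
\noindent\textbf{Policy updates.}
An actor step moves the target by at most $\alpha L_z\|\hat h_k\|$. These moves add a multiple of $(\alpha/\beta)^2\sum_k\E\|\hat h_k\|^2$ to the summed critic error. The ascent inequality absorbs this when $\beta/\alpha$ is a large enough constant.

\smallskip
\noindent\textbf{Comparison with the original proof.}
We never condition on an earlier round. This removes the cross-agent mixing estimates, the three-part Markovian bias and the bounds on delayed iterates. Client drift needs only a deterministic bound, and $\omega^*_\theta$ needs only Lipschitz continuity. Assumption~\ref{as:het} is used once, to compare $\omega^{i*}_\theta$ with $\omega^*_\theta$.

\section{Conclusion}
The convergence bound for SFAC follows from a one-round contraction toward a displaced target and the usual ascent inequality. As in the original theorem, the bound retains terms of order $1/M$, $\kappa^2$ and $\xi_{critic}$. Among the terms that vanish with $K$, the speedup term $1/\sqrt{NK}$ dominates once $K\ge N^3$.

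\appendix
\section{Supplementary Materials}

\subsection{Key Lemmas}
Integrating $\nabla\pi_\theta=\pi_\theta\psi_\theta$ along a segment gives
\begin{equation}\label{eq:pi}
\sum_a|\pi_\theta(a|s)-\pi_{\theta'}(a|s)|\le C_\psi\|\theta-\theta'\| .
\end{equation}
In the first lemma, $s_j$ and $O_j$ are the states and observations of either chain of one agent under a fixed policy $\pi_\theta$. We write $\E^s_\theta$ for expectation given $s_0=s$, and fix a reference state $s^\circ$.

\begin{lemma}\label{lem:chain}
Let $f$ be a vector-valued function of $O$ with $\|f\|_\infty\le F$ and stationary mean $\bar f$.
\begin{enumerate}
\item[(a)] Exactly one pair $(x,u)$ with $u(s^\circ)=0$ solves the Poisson equation
\[
x+u(s)=\E^s_\theta[f(O_0)+u(s_1)]\quad\text{for all }s .
\]
It satisfies $x=\bar f$ and $\|u\|_\infty\le(\Gamma-2)F$.
\item[(b)] Let $(\bar f',u')$ be the solution for $(\theta',f')$, where $\|f'\|_\infty\le F$. Then $\|\bar f-\bar f'\|\le\Delta$ and $\|u-u'\|_\infty\le\Gamma\Delta$, where $\Delta=\|f-f'\|_\infty+\Gamma FC_\psi\|\theta-\theta'\|$.
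\item[(c)] For every $s$, $\;\E^s_\theta\big\|\frac1M\sum_{m<M}f(O_m)-\bar f\big\|^2\le16\tau F^2/M$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P$ be the chain's transition matrix. Put $\ell_0=2$ and $\ell_j=4\eta\rho^j$ for $j\ge1$, so that $\sum_j\ell_j=\Gamma-2$. Any two rows of $P^j$ are within $\ell_j$ in the $1$-norm. For the critic chain this follows from Assumption~\ref{as:mix}, and for the actor chain the difference of the rows is $\gamma^j$ times that for the critic chain. With $w(s)=\E^s_\theta f(O_0)$, we get
\begin{equation}\label{eq:mix}
\|P^jw(s)-P^jw(\tilde s)\|\le\ell_jF,\qquad \|P^jw(s)-\bar f\|\le\ell_jF .
\end{equation}
The second bound follows by averaging the first over a stationary $\tilde s$.

(a) The function $u(s)=\sum_{j\ge0}(P^jw(s)-P^jw(s^\circ))$ has the stated bound and satisfies $u-Pu=w-\bar f$. For any solution, taking stationary means gives $x=\bar f$. The difference of two solutions is then $P$-invariant, hence constant by mixing, hence zero.

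(b) Subtracting the two equations shows that $(\bar f-\bar f',u-u')$ solves the Poisson equation at $\theta$ for the function
\[
s\mapsto\E^s_\theta[(f-f')(O_0)]+(\E^s_\theta-\E^s_{\theta'})[f'(O_0)+u'(s_1)] .
\]
By \eqref{eq:pi} this function is bounded by $\Delta$. Now apply (a).

(c) Expand $\|\sum_m(f(O_m)-\bar f)\|^2$. Each diagonal term is at most $4F^2$. Given the path through $O_m$ and $s_{m+1}$, the conditional mean of $\sum_{m<l<M}(f(O_l)-\bar f)$ has norm at most $(\Gamma-2)F$, by \eqref{eq:mix}. The expectation is thus at most $M(4+4(\Gamma-2))F^2\le16\tau MF^2$.
\end{proof}

For a function $V$ of the state, let $h^i_\theta(V)=\E_{\nu^i_\theta}[(r_i(O)+\gamma V(s')-V(s))\psi_\theta(s,a)]$.

\begin{lemma}\label{lem:reg}
The following hold.
\begin{enumerate}
\item[(a)] $\nabla J$ is $L$-Lipschitz, and $\theta\mapsto\omega^*_\theta$ is $(2\Gamma HC_\psi/\lambda)$-Lipschitz.
\item[(b)] Under Assumption~\ref{as:het}, $\frac1N\sum_i\|\omega^{i*}_\theta-\omega^*_\theta\|^2\le8\kappa^2/c^2$.
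\item[(c)] $\|h^i_\theta(V)-\nabla J_i(\theta)\|^2\le C_\psi^2\,\E_{\nu^i_\theta}|V(s)-V^i_\theta(s)|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $|r_i+\gamma V^i_\theta|\le R/(1-\gamma)$. Subtracting Bellman equations and using \eqref{eq:pi} gives
\[
(1-\gamma)\|V^i_\theta-V^i_{\theta'}\|_\infty\le\frac{RC_\psi}{1-\gamma}\|\theta-\theta'\| .
\]
Lemma~\ref{lem:chain}(b), applied to the actor chain and the integrand of \eqref{eq:pg}, now gives the first claim. Next, Assumption~\ref{as:stab} implies
\begin{equation}\label{eq:eb}
\|\omega-\omega^*_\theta\|\le\tfrac2\lambda\|g_\theta(\omega)\| .
\end{equation}
At $\omega=\omega^*_{\theta'}$, Lemma~\ref{lem:chain}(b) gives $\|g_\theta(\omega)\|=\|g_\theta(\omega)-g_{\theta'}(\omega)\|\le\Gamma HC_\psi\|\theta-\theta'\|$, which proves the second claim.

(b) Let $x=1/(2\chi^2)$. Apply Assumption~\ref{as:het} at $\omega=\omega^{i*}_\theta$, with weight $x/N$ on every agent and an additional weight $1-x$ on agent $i$. Since $g^i_\theta(\omega)=0$, Jensen's inequality gives
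\[
x\|g_\theta(\omega)\|^2\le\chi^2x^2\|g_\theta(\omega)\|^2+\kappa^2 .
\]
Hence $\|g_\theta(\omega)\|\le2\chi\kappa$, and \eqref{eq:eb} gives $\|\omega^{i*}_\theta-\omega^*_\theta\|^2\le16\chi^2\kappa^2/\lambda^2=8\kappa^2/c^2$.

For the variant in Remark~\ref{rem:compare}, uniform weights at $\omega^*_\theta$ give $\frac1N\sum_i\|A^i_\theta(\omega^*_\theta-\omega^{i*}_\theta)\|^2\le\kappa^2$, which implies (b) with that choice of $c$.

(c) The score has mean zero given $s$. By \eqref{eq:pg}, the difference therefore equals $\gamma\E_{\nu^i_\theta}[(V-V^i_\theta)(s')\psi_\theta(s,a)]$. Apply Jensen's inequality, and then the bound $\gamma\nu^i_\theta P^i_\theta\le\nu^i_\theta$ from \eqref{eq:nu}.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}
Write $b=\beta\ub$. Since $\|A_\theta\|\le2$, we have $\lambda\le4$. Thus $\beta\le\beta_0$ gives $b\le\lambda/16$, $\lambda b\le1$ and $\beta\um\le1/4$.

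\smallskip
\noindent\textbf{The target.}
For $\omega\in\cH$, let $u^i_{\theta,\omega}$ be the solution in Lemma~\ref{lem:chain}(a) for agent $i$'s critic chain and $f=\hat g_i(\omega;\cdot)$, with $F=H$. Let $Q$ be the orthogonal projection onto the span of $\cH-\cH$, so that $Q=I$ if $\cH$ has interior points. For $X=(s^1,\dots,s^N)$, define
\[
U(\theta,\omega,X)=\frac1N\sum_i\frac{u^i_{\theta,\omega}(s^i)}{\upsilon_i},\qquad
z=(1-\varepsilon)\omega^*_\theta+\varepsilon\omega^\circ-bQU,\qquad
\varepsilon=\frac{b\Gamma H}\sigma\le1 .
\]
Since $\|U\|\le\Gamma H$, the point $\omega^\circ-(b/\varepsilon)QU$ lies in the chosen ball. By convexity, $z\in\cH$. Moreover,
\begin{equation}\label{eq:close}
\|z-\omega^*_\theta\|\le\varepsilon H+b\Gamma H\le\beta\um\Gamma H(1+H/\sigma)\le\beta B/2 .
\end{equation}
By Lemmas \ref{lem:chain}(b) and \ref{lem:reg}(a), the Lipschitz constant of $z$ in $\theta$ is at most $2\Gamma HC_\psi/\lambda+b\Gamma^2HC_\psi\le L_z$.

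\smallskip
\noindent\textbf{The direction.}
Condition on the history at the start of round $(k,t)$. Drop these indices, and mark values at the end of the round by $+$. The policy parameter $\theta$ is fixed during the round.

Every local direction has norm at most $2H$. Indeed, if this holds before step $v$, then
\begin{equation}\label{eq:drift}
\|\hat g_i(\omega^i_v;O^i_v)-\hat g_i(\omega;O^i_v)\|\le2\|\omega^i_v-\omega\|\le4H\beta\um\le H,
\end{equation}
so it holds at step $v$. In particular, $\|\omega^+-\omega\|\le2H\beta\um$. Define
\[
m=\frac1N\sum_i\frac1{\upsilon_i}\sum_{v<\upsilon_i}
\Big[\hat g_i(\omega;O^i_v)+u^i_{\theta,\omega}(s^i_{v+1})-g^i_\theta(\omega)-u^i_{\theta,\omega}(s^i_v)\Big].
\]
By the Poisson equation, each bracket is a vector of norm at most $\Gamma H$ minus its conditional mean. One agent's brackets are martingale differences, and different agents are independent during the round. Therefore
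\begin{equation}\label{eq:var}
\E m=0,\qquad \E\|m\|^2\le\Gamma^2H^2\hat\upsilon/N .
\end{equation}
The terms $u^i_{\theta,\omega}$ in $m$ telescope, and $g_\theta(\omega)=A_\theta y+A_\theta(z-\omega^*_\theta)$. Hence
\begin{equation}\label{eq:key}
d=A_\theta y+m+U-U^++e,
\end{equation}
where
\[
e=\frac1N\sum_i\frac1{\upsilon_i}\sum_{v<\upsilon_i}\big[\hat g_i(\omega^i_v;O^i_v)-\hat g_i(\omega;O^i_v)\big]
+\big[U^+-U(\theta,\omega,X^+)\big]+A_\theta(z-\omega^*_\theta).
\]
Bound these three terms by \eqref{eq:drift}, Lemma~\ref{lem:chain}(b) and \eqref{eq:close}, respectively. Since $\Gamma\ge4$,
\[
\|e\|\le\beta\um H\big(4+4\Gamma+2\Gamma(1+H/\sigma)\big)\le\beta B .
\]

\noindent\textbf{Per round progress.}
We have $z^+=z+bQ(U-U^+)\in\cH$ and $Qy=y$. Also $\omega^+=\Pi(\omega+bQd)$, because $(I-Q)d$ is orthogonal to $\cH-\cH$. Nonexpansiveness of $\Pi$ and \eqref{eq:key} give
\[
\|y^+\|\le\|\omega+bQd-z^+\|\le\|(I+bA_\theta)y+bm+be\| .
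\]
Put $x=\lambda b/4\le1/4$. By Assumption~\ref{as:stab},
\[
\|(I+bA_\theta)y\|^2\le(1-\lambda b+4b^2)\|y\|^2\le(1-3x)\|y\|^2 .
\]
Young's inequality and \eqref{eq:var} now yield
\begin{align*}
\E\|y^+\|^2&\le(1+x)\Big[(1-3x)\|y\|^2+\frac{b^2\Gamma^2H^2\hat\upsilon}N\Big]+\frac{1+x}x\,b^2\beta^2B^2\\
&\le(1-2x)\|y\|^2+C_3\beta^2/N+C_2\beta^3 .
\end{align*}
Taking the expectation over the history finishes the proof.\qed

\subsection{Proof of Theorem \ref{thm}}
Keep $b=\beta\ub$, and set
\[
q=\Big(1-\frac{\lambda b}2\Big)^{T/2},\qquad G=\frac4{\lambda bT},\qquad
W=\frac2{\lambda b}\Big(C_2\beta^3+C_3\frac{\beta^2}N\Big),\qquad S=\sum_{k=1}^K\E\|\hat h_k\|^2 .
\]
Since $1/q\ge\exp(1/G)\ge1+1/G$, we have $\sum_{j\ge1}q^j=q/(1-q)\le G$. Also $W\ge10\beta^2B^2/\lambda^2\ge\beta^2B^2/2$.

\smallskip
\noindent\textbf{Critic.}
Let $\Delta_1=\|\omega_1-\omega^*_{\theta_1}\|^2$ and $a_k=\E\|y_{k,T}\|^2$. Put $\hat h_0=0$ and $a_0=\E\|y_{1,0}\|^2$, so that $a_0\le2\Delta_1+W$ by \eqref{eq:close}. Applying Proposition~\ref{prop} to $T$ rounds gives
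\[
a_k\le q^2\,\E\|y_{k,0}\|^2+(1-q^2)W .
\]
Between iterations only the argument $\theta$ of $z$ changes. Young's inequality therefore gives
\[
\E\|y_{k,0}\|^2\le\frac{a_{k-1}}q+\frac{\alpha^2L_z^2}{1-q}\E\|\hat h_{k-1}\|^2 .
\]
As $1-q^2\le2(1-q)$, these two bounds combine to
\[
a_k-2W\le q(a_{k-1}-2W)+qG\alpha^2L_z^2\,\E\|\hat h_{k-1}\|^2 .
\]
Unrolling and summing gives $\sum_{k=1}^Ka_k\le2KW+2G\Delta_1+G^2\alpha^2L_z^2S$. By \eqref{eq:close}, $\E\|\omega_{k+1}-\omega^*_{\theta_k}\|^2\le2a_k+W$. Thus
\begin{equation}\label{eq:critic}
\sum_{k=1}^K\E\|\omega_{k+1}-\omega^*_{\theta_k}\|^2\le5KW+4G\Delta_1+2G^2\alpha^2L_z^2S .
\end{equation}

\noindent\textbf{Actor.}
Split $\hat h^i_k-\nabla J_i(\theta_k)$ at $h^i_{\theta_k}(V_{\omega_{k+1}})$, using $\|v+w\|^2\le\frac52\|v\|^2+\frac53\|w\|^2$. Bound the first part by Lemma~\ref{lem:chain}(c) with $F=HC_\psi$, conditionally on the history before the batch. Bound the second by Lemma~\ref{lem:reg}(c), noting that for $\theta=\theta_k$,
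\[
\E_{\nu^i_\theta}|V_{\omega_{k+1}}(s)-V^i_\theta(s)|^2\le3\big(\|\omega_{k+1}-\omega^*_\theta\|^2+\|\omega^*_\theta-\omega^{i*}_\theta\|^2+\xi_{critic}\big).
\]
Averaging over $i$, with Jensen's inequality and Lemma~\ref{lem:reg}(b), gives
\begin{equation}\label{eq:actor}
\E\|\hat h_k-\nabla J(\theta_k)\|^2\le Z+5C_\psi^2\,\E\|\omega_{k+1}-\omega^*_{\theta_k}\|^2,
\end{equation}
where $Z=C_\psi^2(40H^2\tau/M+40\kappa^2/c^2+5\xi_{critic})$.

\smallskip
\noindent\textbf{Combination.}
Since $J$ is $L$-smooth and $\alpha L\le1/2$,
\begin{align*}
\frac2\alpha\big(J(\theta_{k+1})-J(\theta_k)\big)&\ge2\langle\nabla J(\theta_k),\hat h_k\rangle-\tfrac12\|\hat h_k\|^2\\
&=\|\nabla J(\theta_k)\|^2+\tfrac12\|\hat h_k\|^2-\|\hat h_k-\nabla J(\theta_k)\|^2 .
\end{align*}
Sum over $k$, take expectations, and insert \eqref{eq:actor} and \eqref{eq:critic}:
\begin{align*}
\sum_{k=1}^K\E\|\nabla J(\theta_k)\|^2\le{}&\frac{2(\sup J-J(\theta_1))}\alpha+20C_\psi^2G\Delta_1+KZ+25C_\psi^2KW\\
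&+\Big(10C_\psi^2G^2\alpha^2L_z^2-\frac12\Big)S .
\end{align*}
The lower bound on $\beta$ says that $\alpha G\le4/\Lambda$. By the definition of $\Lambda$, the coefficient of $S$ is at most $\frac25-\frac12<0$, and $C_\psi^2G\le1/(10\alpha)$. The latter bound gives
\[
20C_\psi^2G\le\frac2\alpha,\qquad
25C_\psi^2W=\frac{25}2C_\psi^2GT\Big(C_2\beta+\frac{C_3}N\Big)\beta^2\le2T\Big(C_2\beta+\frac{C_3}N\Big)\frac{\beta^2}\alpha .
\]
Dividing by $K$ proves the inequality. For the stated step sizes, its first term is $O(1/\sqrt{NK}+1/K)$ and its last is $O(\alpha^2+\alpha/N)$, which gives the rate.\qed

\subsection{The Heterogeneity Constant}\label{app:c}
This example shows that $c=1+\gamma$ is impossible. It is not used in the proofs above.

Label two agents, two states and two actions by $\pm1$, and take uniform initial distributions. Agent $i$ receives the reward $i\cdot s$ and moves to $s'=i\cdot a$. Let $\pi_\theta(a|s)=\frac12+\frac a4\sin\theta$ and $\theta_1=0$. Then $J(\theta)=\frac\gamma2\sin\theta$, and Assumptions \ref{as:pol} and \ref{as:mix} hold with $C_\psi=1$. Let $\phi(s)$ be $x$ times the indicator vector of $s$, where $0<x\le1$. Then $\xi_{critic}=0$. Assumption~\ref{as:stab} follows from \eqref{eq:nd} and $D^i_\theta(s)\ge1/4$.

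When $x=1$, we have $\|g^i_\theta(\omega)\|\le1+2\|\omega\|$ and, by \eqref{eq:nd}, $\|\sum_ip_ig^i_\theta(\omega)\|\ge\frac{1-\gamma}4\|\omega\|-1$. So Assumption~\ref{as:het} holds with some $(\chi,\kappa_1)$. For general $x$, the map $g^i_\theta(\omega)$ is replaced by $xg^i_\theta(x\omega)$, so the assumption holds with $(\chi,x\kappa_1)$.

Whatever the critic $\omega$ and the current state, each actor sample of agent $i$ has conditional mean $\frac{i\gamma}4(V_\omega(1)-V_\omega(-1))\cos\theta$. The two agents' means cancel, so $\E|\hat h_k|^2\le H^2/(2M)$. For fixed $K$, every $\theta_k$ therefore tends to $0$ in mean square as $M\to\infty$. The left side of the theorem then tends to $\gamma^2/4$.

Now take $c=1+\gamma$ and step sizes of order $K^{-1/2}$. As $M\to\infty$ and then $K\to\infty$, the right side tends to $40x^2\kappa_1^2/(1+\gamma)^2$, with either our remaining constants or those of \citet{sfac}. For small $x$ this is less than $\gamma^2/4$.

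\end{document}
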